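# Peer Offloading of Identical Tasks with an Exponential Tradeoff Between Throughput Loss and Worst-Case Response Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer offloading lets base stations (BSs) in mobile edge computing share their workload at the price of transmission delay. This paper asks how much worst-case response time an online controller needs to approach the throughput of a clairvoyant schedule with deadline $L$. We consider a centrally controlled network with metric delays, energy budgets renewed every $L$ slots, and arbitrary arrivals of tasks with equal workload, value and deadline. For every integer $k\ge1$, we give a deterministic algorithm with response time $O(kL)$ that attains a $1-2^{-k}$ fraction of the clairvoyant throughput. It uses no extra capacity, and the bound is independent of the size and diameter of the network. For $N$ BSs with equal budgets, response time $O(L\log N)$ removes the loss entirely. Lower bounds on a line of BSs show that these response times are optimal within factors $O(\log k)$ and $O(\log\log N)$. We obtain matching bounds when the clairvoyant schedule is confined to sufficiently close peers. Exponential decay of the loss becomes impossible once tasks have two different deadlines, or different values.

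## I. Introduction

Mobile edge computing (MEC) places servers at BSs so that real-time applications can avoid the long trip to the cloud. A single BS has little computing power, and its traffic is bursty. Peer offloading addresses both problems by letting a busy BS pass tasks to other BSs [1]–[3].

He and Wang [1] observed that real-time applications need a guarantee for every task, and not just for the average one. For Bernoulli arrivals with unknown rates, they obtain a utility gap of $O(1/V)$ with worst-case response time $O(V)+2\delta^{max}$. Here $V$ is a tunable parameter and $\delta^{max}$ is the largest one-way delay in the network. Their method first sets all delays to zero and then charges every task for a round trip across the whole network.

This leaves a basic question open. In a large network, $\delta^{max}$ may far exceed the response time that local cooperation can achieve, and traffic need not be independent or stationary. Suppose that a schedule with full knowledge of the future reaches some throughput with deadline $L$. What deadline does an online controller need in order to do nearly as well? We call the ratio of the two deadlines the *stretch*. Results on online scheduling [6] give stretch $O(1/\varepsilon)$ if an $\varepsilon$ fraction of the tasks may be lost. We show that the dependence on $1/\varepsilon$ is in fact nearly exactly logarithmic.

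Our results assume a central controller and tasks of equal workload. They are the following.

(1) For tasks with a common deadline and value, we give an online algorithm with loss $\varepsilon$ and stretch $O(\log(1/\varepsilon))$, on every metric network and every arrival sequence. When the $N$ BSs have equal energy budgets, a variant with stretch $O(\log N)$ serves at least as many tasks as the clairvoyant schedule. This variant refuses tasks only at the moment they arrive.

(2) We prove that even randomized algorithms on a line of BSs need stretch $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ for loss $\varepsilon$, and $\Omega(\log N/\log\log N)$ for no loss. If the clairvoyant schedule offloads only within one-way delay $L/b$, where $b\ge\log_2(1/\varepsilon)$, the optimal stretch is $\Theta(1+\log(1/\varepsilon)/\log b)$.

(3) More flexible deadlines were left as future work in [1]. We show that two deadline classes already force loss $\Omega(1/V^2)$ at stretch $V$ on some networks. The same holds when tasks have different values.

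Section II discusses earlier work, and Section III defines the model. Section IV develops the algorithm, and Section V gives the lower bound. Section VI treats unknown deadlines, unequal deadlines and unequal values. Section VII concludes.

## II. Related Works

The peer offloading algorithms in [2], [3] control average latency. The worst-case guarantee of [1] builds on Neely's delay-based Lyapunov method [4]. It covers concave utilities and long-term energy constraints, and its gap is measured against the best long-run utility without any deadline. Our benchmark is the best schedule for the actual arrivals under deadline $L$, which isolates the cost of not knowing the future. Neither guarantee implies the other. A logarithmic utility-delay tradeoff is known for *average* delay in overloaded networks with stochastic traffic [5].

In online scheduling, the closest model is maximum flow time with restricted assignment, where every job has a fixed set of eligible machines. For unit jobs, Choudhury et al. [6] obtain competitive ratio $O(1/\varepsilon)$ by rejecting an $\varepsilon$ fraction of the jobs. Without rejection or extra speed, Anand et al. [7] prove a lower bound linear in the number of machines. Peer offloading differs because a longer deadline also brings more BSs within reach. Our algorithm depends on this fact.

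Awerbuch, Kutten and Peleg [8] give a polylogarithmically competitive algorithm for scheduling jobs in a network. Alon et al. [9] prove an $\Omega(\log N/\log\log N)$ lower bound for the maximum job delay on networks such as hypercubes and expanders. Both works study distributed algorithms that must serve all jobs. Our upper bounds use central control. Our lower bound holds even on a line and with instantaneous global information.

We borrow two ideas. The schedule by which we merge time intervals comes from the dynamization technique of Bentley and Saxe [10]. The nested intervals in our lower bound adapt the argument of Fan and Lynch for gradient clock synchronization [11], which was sharpened in [12].

## III. System Model

There are $N$ BSs, and time is divided into slots $t=0,1,\dots$. The one-way delays $\delta_{mn}$ are nonnegative integers. They are symmetric, satisfy the triangle inequality, and have $\delta_{nn}=0$.

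Every task needs one slot of processing. The arrival sequence is finite but otherwise arbitrary. A task that arrives at BS $n$ in slot $t$ can be served by BS $m$ in slot $u$ if it is sent there by slot $u-\delta_{nm}$. Its response time includes the return of the result and equals

$$u-t+1+\delta_{nm}\ \ge\ 2\delta_{nm}+1. \tag{1}$$

Fix an integer deadline $L\ge1$, and divide time into *epochs* of $L$ slots. BS $n$ serves at most one task per slot and at most $c_n$ tasks per epoch, where $c_n\in\{1,\dots,L\}$ represents its energy budget. The case $c_n=L$ means that there is no energy constraint. Write

$$c=(c_1,\dots,c_N),\qquad N_c=\frac{\sum_n c_n}{\min_n c_n}.$$

For equal budgets, $N_c=N$.

Fix an integer $b\ge2$ and let $r=L/b$. Let $\mathrm{OPT}_b$ be the largest number of tasks that a clairvoyant schedule can serve with response time at most $L$, offloading only over delays at most $r$. By (1), **$\mathrm{OPT}_2$ is the unrestricted clairvoyant optimum**. Larger values of $b$ describe benchmarks that use only close peers.

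An online algorithm knows the network and all arrivals up to the current slot. It obeys the same service limits, but may offload over any distance and may drop tasks.

**Definition 1.** An online algorithm has *stretch* $V\ge1$ if every task it serves has response time at most $VL$. It has *loss* $\varepsilon$ if it serves at least $(1-\varepsilon)\mathrm{OPT}_b$ tasks on every arrival sequence. For a randomized algorithm, this count is taken in expectation.

Vector inequalities and absolute values are componentwise. For a vector $x$ and a set $C$ of BSs, we write $x(C)=\sum_{n\in C}x_n$.

## IV. Algorithm Under Arbitrary Arrivals

The algorithm repeatedly recomputes how past tasks should have been assigned, over intervals of geometrically increasing length. It cannot change the past, so it applies the resulting corrections to future tasks. A correction may carry load across the entire network. We realize it as a relay in which many tasks each move a short distance. Every time scale then adds only $O(L)$ to the response time, while dividing the loss bound by $b$.

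### A. Problem Transformation

Give BS $n$ a set of $c_n$ *positions* in each epoch. Form a bipartite graph in which a task arriving at BS $n$ in epoch $e$ is adjacent to all positions of epochs $e$ and $e+1$ at BSs within delay $r$ of $n$. A set of vertices on one side is *matchable* if some matching covers it.

We use three classical facts.

- **(F1)** The matchable sets on either side of a bipartite graph are the independent sets of a matroid [13].
- **(F2)** If a set of left vertices and a set of right vertices are each matchable, then one matching covers both [14].
- **(F3)** Every real circulation in a directed graph can be turned into an integer circulation by rounding each arc value up or down [15].

The algorithm examines tasks in order of arrival. It *accepts* a task if that task and all previously accepted tasks together are matchable, and it refuses the task otherwise. By (F1), the accepted set is a matchable set of maximum size. The tasks served by any benchmark schedule are matchable, so

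$$\text{number of accepted tasks}\ \ge\ \mathrm{OPT}_b. \tag{2}$$

From now on the graph contains only accepted tasks.

### B. Plans and Correction Flows

A *block* is a nonempty interval of epochs $I=\{p,\dots,q-1\}$. Its tasks are those that arrive during $I$. They are adjacent only to positions of epochs $p,\dots,q$.

The *core* of $I$ consists of the positions of epochs $p+1,\dots,q-1$. Every neighbor of a core position is a task of $I$. Hence the matroid on the core is known at the end of $I$, and it does not depend on any other tasks.

**Definition 2.** A *plan* for $I$ is a matching of all tasks of $I$ whose covered core positions form a basis of the core. The uncovered core positions are its *holes*. Its *excess* is the vector $x$ with

$$x_n=(\text{covered positions at }n)+(\text{holes at }n)-|I|c_n .$$

Every basis of the core gives a plan. Indeed, (F2) provides a matching of the tasks of $I$ that also covers the basis, and by maximality it covers no other core position.

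BS $n$ has $(|I|-1)c_n$ core positions, and a plan covers at most $2c_n$ other positions there. Therefore, for blocks of any length,

$$|x|\le c. \tag{3}$$

A *flow* $f$ assigns a nonnegative integer $f_{mn}$ to each ordered pair of distinct BSs with $\delta_{mn}\le2r$. Define

$$\mathrm{out}_n(f)=\sum_m f_{nm},\qquad \mathrm{net}_n(f)=\sum_m f_{mn}-\mathrm{out}_n(f).$$

A *cluster* is a connected component of the graph formed by these pairs. The entries of $\mathrm{net}(f)$ sum to zero on each cluster.

**Lemma 1 (merging).** Suppose that consecutive blocks $I'$ and $I''$ have plans with excesses $x'$ and $x''$. Then there are a plan for $I=I'\cup I''$, with excess $x$, and a flow $f$ such that

$$x'+x''+\mathrm{net}(f)\le x,\qquad |\mathrm{net}(f)|\le3c,\qquad \mathrm{out}(f)\le(|I|+2)c. \tag{4}$$

*Proof.* The two old cores are disjoint subsets of the new core. Each old hole is spanned by the covered positions of its own core. Thus the new core, with the old holes removed, still contains a basis of the new core. Take a plan for this basis. All old holes remain holes.

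For every task that changes BS between its old plan and the new plan, send one unit from its old BS to its new BS. Both lie within delay $r$ of the task's origin, so this defines a flow $f^0$. The two old plans together place at most $(|I|+2)c_n$ tasks at BS $n$, which bounds $\mathrm{out}_n(f^0)$. Since no hole disappears,

$$\mathrm{net}(f^0)\le x-x'-x'',\qquad\text{and}\qquad |x-x'-x''|\le3c\ \text{ by (3)}.$$

Decompose $f^0$ into cycles and unit paths that lead from BSs with negative net value to BSs with positive net value. At each BS with $\mathrm{net}_n(f^0)<-3c_n$, delete paths starting there until exactly $3c_n$ remain. Call the result $f$.

At such a BS, $\mathrm{net}_n(f)=-3c_n\le x_n-x'_n-x''_n$. Positive net values can only decrease, and they stay nonnegative. All other net values are unchanged, and no outflow increases. This proves (4). ∎

The next lemma spreads a correction over time. It is an instance of the standard equitable decomposition of integer flows.

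**Lemma 2 (splitting).** For every integer $q\ge1$, a flow $f$ is a sum of $q$ flows, called *pieces*, with the following properties. Each piece has outflow at most $\lceil\mathrm{out}_n(f)/q\rceil$ at BS $n$. The total net value at $n$ of any subset of the pieces lies between $0$ and $\mathrm{net}_n(f)$.

*Proof.* Create nodes $n^-$ and $n^+$ for each BS, and one root. Put $f_{mn}$ on the arc $m^+\to n^-$, and $\mathrm{out}_n(f)$ on the arc $n^-\to n^+$. Put $|\mathrm{net}_n(f)|$ on an arc from $n^-$ to the root if $\mathrm{net}_n(f)>0$, and on the reverse arc otherwise. This is an integer circulation $F$.

Round $F/q$ to an integer circulation $F^1$ by (F3). If $q>1$, then $(F-F^1)/(q-1)$ again lies between $\lfloor F/q\rfloor$ and $\lceil F/q\rceil$ on every arc. By induction, $F$ is a sum of $q$ integer circulations within these bounds. The arcs $n^-\to n^+$ give the first property. Nonnegativity on the root arcs gives the second. ∎

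The last lemma is needed only for the lossless version. It keeps the excesses of successive blocks from accumulating.

**Lemma 3 (settling).** Let $x^1,x^2,\dots$ be the excesses of plans for consecutive blocks, and let $\rho^0=0$. Knowing only $x^1,\dots,x^i$, one can choose an integer vector $\rho^i$ with $0\le\rho^i\le c$ and a flow $f$ such that

$$\rho^{i-1}+x^i+\mathrm{net}(f)\le\rho^i,\qquad |\mathrm{net}(f)|\le2c,\qquad \mathrm{out}(f)\le2N_c\,c. \tag{5}$$

*Proof.* On every cluster $C$ we require

$$\rho^i(C)=\max[\rho^{i-1}(C)+x^i(C),\,0].$$

Unrolling this recursion shows that the right side is either zero or equal to $x^l(C)+\dots+x^i(C)$ for some $l\le i$. For the analysis only, merge blocks $l,\dots,i$ by Lemma 1. Net values sum to zero on $C$, so this sum is at most the excess of the merged plan on $C$. By (3), it is at most $c(C)$. Hence a suitable $\rho^i$ exists.

Let $w=\rho^{i-1}+x^i-\rho^i$. Then $|w|\le2c$, and $w(C)\le0$ on every cluster. Pair each positive unit of $w$ with a distinct negative unit in the same cluster, and route it there along a simple path. The resulting flow satisfies $w+\mathrm{net}(f)\le0$ and $|\mathrm{net}(f)|\le|w|$. There are at most $2\sum_m c_m\le2N_c\,c_n$ paths, which bounds the outflow at each BS $n$. ∎

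### C. Algorithm Design

Fix an integer $k\ge1$ and set

$$H=6k+8,\qquad W=8k+9 .$$

*Frame* $j\ge1$ is the block of epochs $(j-1)H,\dots,jH-1$. The controller keeps *levels* $0,\dots,k$. Each level has a list of pending pieces. Each level below $k$ also stores at most one *open block*, together with a plan for it. Initially all levels are empty, $\rho=0$, and $Q_n(0)=0$ for all $n$.

Tasks are accepted or refused on arrival, as in Section IV-A. At the end of frame $j$, the controller performs five steps.

1. **Plan.** Compute a plan for frame $j$. For each task of the frame, place a token at the BS to which it is matched. For each hole, place a dummy token at its BS.

2. **Correct.** For each level with pending pieces, remove the next $4b$ pieces from its list and apply them one after another. To apply a piece $f$, every BS $m$ simultaneously passes $f_{mn}$ of its tokens to each BS $n$. Let $y_n(j)$ be the final number of tokens at BS $n$.

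3. **Dispatch.** Delete the dummy tokens. Let $a_n(j)\le y_n(j)$ be the number of tasks whose tokens are at BS $n$. Drop
$$D_n(j)=\max[Q_n(j-1)+a_n(j)-(H+W)c_n,\,0]$$
of them, and send the others directly from their origins to BS $n$. Set
$$Q_n(j)=\max[Q_n(j-1)+a_n(j)-D_n(j)-Hc_n,\,0].$$

4. **Merge.** Hand frame $j$, with its plan from Step 1, to level $0$. When a level $s<k$ without an open block is handed a block, that block becomes its open block. If the level already has an open block, it merges the two by Lemma 1 and splits the flow into $4b^{s+1}$ pending pieces by Lemma 2. Once its open block contains $b^{s+1}$ frames, the level removes the block and hands it, with its plan, to level $s+1$.

5. **Close.** If level $k$ is handed a block, the *basic version* discards it. The *lossless version*, which requires $b^k\ge N_c$, instead updates $\rho$ by Lemma 3 and splits the flow into $4b^{k+1}$ pending pieces.

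Tokens exist only in the controller's memory, so each task is transmitted at most once. Dummy tokens allow a correction to pass through a BS that has no real work.

*Window* $j$ consists of the $H$ epochs starting at epoch $jH+W$. During this window, BS $n$ serves the tasks dispatched to it for frames up to $j$, in first-in first-out order. It serves $c_n$ tasks per epoch as long as any remain. Thus $Q_n(j)$ is its backlog after window $j$. Step 3 ensures that $Q_n(j)\le Wc_n$, and hence also that $D_n(j)\le a_n(j)$.

Every step consists of standard matching or flow computations, and pieces can be generated one at a time.

### D. Performance Analysis

**Theorem 1.** In the model of Section III, for all integers $b\ge2$ and $k\ge1$:

(a) The basic version has stretch $36k+43$ and loss $b^{-k}$.

(b) If $b^k\ge N_c$, the lossless version has stretch $36k+43$ and serves every accepted task. In particular, it serves at least $\mathrm{OPT}_b$ tasks.

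Whether a task is served is decided by the end of its frame. The theorem therefore applies to every prefix of whole frames of an infinite sequence, and so to time-average throughput. Its proof needs two more lemmas.

**Lemma 4.** Step 2 can always be executed, and every task is dispatched over a delay of at most $WL$.

*Proof.* Level $s$ is handed a block exactly once every $b^s$ frames. Applying its $4b^{s+1}$ pieces takes $b^s$ frames, so its pending pieces always come from a single flow. By (4), or by (5) with $N_c\le b^k$, this flow satisfies

$$|\mathrm{net}(f)|\le3c,\qquad \mathrm{out}(f)\le2b^{s+1}Hc .$$

Since $H$ is even, each of its pieces has outflow at most $Hc/2$.

By (3), BS $n$ starts Step 2 with at least $(H-1)c_n$ tokens. By Lemma 2, the pieces applied so far from any one level lower this number by at most $3c_n$. Before each piece, BS $n$ therefore holds at least

$$\big(H-1-3(k+1)\big)c_n=Hc_n/2$$

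tokens, which is enough.

A task's token starts within delay $r$ of its origin. It moves at most $2r$ in each of at most $4b(k+1)$ pieces. The total is at most $r+8(k+1)L\le WL$. ∎

**Lemma 5.** Let $i\le j$, and let $\nu$ be the number of blocks discarded at the ends of frames $i,\dots,j$. Then

$$\sum_{l=i}^{j}\big(y(l)-Hc\big)\le(8k+8+\nu)\,c. \tag{6}$$

*Proof.* Define the following vector after the five steps of frame $l$, with $\Phi(0)=0$:

$$\Phi(l)=\rho+\sum_{\text{open blocks}}x-\sum_{\text{pending pieces}}\mathrm{net}(f).$$

The first two terms together are at most $(k+1)c$ in absolute value. By Lemma 2, the last is at most $3(k+1)c$ in absolute value. Hence $|\Phi(l)|\le4(k+1)c$.

Now follow $\Phi$ through the steps of frame $l$, counting a block as open while it is being handed on. Step 2 adds to $\Phi$ the net values of the applied pieces. Handing the new frame to level $0$ adds its excess. These two changes sum to $y(l)-Hc$.

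A merge replaces $x'+x''$ by $x-\mathrm{net}(f)$, which is no smaller by (4). A settlement cannot lower $\Phi$ either, by (5). Discarding a block lowers $\Phi$ by at most $c$. So the left side of (6) is at most $\Phi(j)-\Phi(i-1)+\nu c$, and the lemma follows. ∎

*Proof of Theorem 1.* A task of frame $j$ arrives no earlier than slot $(j-1)HL$ and is sent in slot $jHL$. By Lemma 4, it reaches its server by the start of window $j$. Since $Q_n(j)\le Wc_n$, it is served at most $W$ epochs after that window ends. Its result returns within another $W$ epochs. Its response time is therefore at most

$$(H+W+H+W+W)L=(36k+43)L .$$

To count drops, fix BS $n$. A drop in frame $j$ implies $Q_n(j)=Wc_n>0$. Consider a maximal run of consecutive frames with positive backlog that contains a drop. Let $i$ be its first frame, let $j$ be its last frame with a drop, and put $h=j-i+1$.

We have $Q_n(i-1)=0$, and BS $n$ serves $Hc_n$ tasks in each of the windows $i,\dots,j$. By Lemma 5,

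$$\sum_{l=i}^{j}D_n(l)=\sum_{l=i}^{j}\big(a_n(l)-Hc_n\big)-Wc_n\le(\nu-1)c_n. \tag{7}$$

In the lossless version $\nu=0$, so (7) is impossible and no task is dropped. Together with (2), this proves (b).

In the basic version $\nu\le\lceil h/b^k\rceil$. The run therefore drops at most $hc_n/b^k$ tasks, while it serves at least $hHc_n$. Summing over all runs and BSs, at most a $b^{-k}$ fraction of the accepted tasks is dropped. Together with (2), this proves (a). ∎

## V. Lower Bound for Online Algorithms

We now show that the loss cannot decay much faster. The reason is that a clairvoyant schedule can empty a small region just before a burst arrives there. An online controller does not know which region to empty. The same event can then be repeated inside that region.

**Theorem 2.** Let $V\ge1$, $b\ge2$ and $d\ge1$ be integers. Consider a line of $N\ge(8Vb)^{12V+1}$ BSs with $\delta_{mn}=d|m-n|$, deadline $L=4bd$, and no energy constraint. If a deterministic or randomized online algorithm has stretch $V$ and loss $\varepsilon$ on this network, then

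$$\varepsilon\ge(8Vb)^{-24V-2}.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** Let $\Lambda\ge2$, and let $V^*$ be the optimal stretch for either of the following goals:

- loss $\varepsilon$ for all networks and all $L$, where $\Lambda=\log_2(1/\varepsilon)$;
- loss $0$ for all networks of $N$ BSs with equal budgets and all $L$, where $\Lambda=\log_2N$.

Then, with absolute constants,

$$\Omega\!\left(\frac{\Lambda}{\log(b\Lambda)}\right)\le V^*\le O\!\left(1+\frac{\Lambda}{\log b}\right).$$

In particular, $V^*=\Lambda^{1-o(1)}$ for the unrestricted benchmark $b=2$, and $V^*=\Theta(1+\Lambda/\log b)$ whenever $b\ge\Lambda$.

*Proof.* For the upper bound, take $k=\lceil\Lambda/\log_2b\rceil$ in Theorem 1. For the lower bound, round an attainable stretch up to an integer $V$. In both cases Theorem 2 gives $(24V+2)\log_2(8Vb)\ge\Lambda$. Either $V\ge\Lambda$, or $\log_2(8Vb)\le\log_2(8\Lambda b)$. The bound follows in each case. ∎

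## VI. More Practical Settings

So far the deadline was known, and all tasks had the same deadline and value. This section examines these assumptions in turn, without energy constraints.

### A. Unknown Deadline

Suppose that every task must be served. Let $L^*$ be the smallest worst-case response time of a clairvoyant schedule for the whole sequence. The controller does not know $L^*$.

**Corollary 2.** For $N\ge2$, a deterministic online algorithm serves every task within $O(L^*\log N)$ slots. On a line of $N$ BSs, every deterministic online algorithm has competitive ratio $\Omega(\log N/\log\log N)$.

*Proof.* Let $L(t)$ be the smallest power of two that is a feasible clairvoyant deadline for all arrivals up to slot $t$. It can be computed by bipartite matching, it is nondecreasing, and it is less than $2L^*$.

Put $b=2$, $k=\lceil\log_2N\rceil$ and $V=36k+43$. Run one copy of the lossless version for each power of two $L$, and give the tasks of slot $t$ to copy $L(t)$. Each copy accepts all its tasks. Postpone every service of copy $L$ by $VL$ slots.

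Suppose that a copy $L'>L$ receives its first task in slot $t'$. Copy $L$ finishes before slot $t'+2VL\le t'+VL'$, and copy $L'$ serves nothing before slot $t'+VL'$. So the copies never conflict, and every response time is less than $4VL^*$.

The lower bound follows from Theorem 2 with $b=2$, because the sequences in its proof have $L^*\le L$. ∎

### B. Tasks with Different Deadlines

Now let each task have its own deadline. Stretch $V$ means that every served task meets $V$ times its own deadline. Loss is measured against the unrestricted clairvoyant schedule for the original deadlines.

**Theorem 3.** For every integer $V\ge1$, there are a line of $N=4V+1$ BSs and two deadline classes for which every online algorithm with stretch $V$, even a randomized one, has loss at least $1/(80V^2)$.

*Proof.* See Appendix B. ∎

Lossless operation may thus require stretch $\Omega(N)$, compared with $O(\log N)$ for a common deadline. Urgent tasks cannot be moved, so they block the relays on which Theorem 1 relies.

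### C. Tasks with Different Values

Finally, let tasks have a common deadline but individual values, revealed on arrival. Loss is now measured by the total value served.

**Theorem 4.** Consider one BS with $L=2$ and task values within a factor $4$ of each other. For every integer $V\ge1$, every online algorithm with stretch $V$, even a randomized one, has loss at least $1/(3072V^2)$.

*Proof.* See Appendix C. ∎

## VII. Conclusion

For identical tasks under central control, the throughput that an online controller loses to a clairvoyant schedule decays exponentially with the permitted stretch. With equal budgets, logarithmic stretch removes the loss. Unequal deadlines or values rule out exponential decay.

For the unrestricted benchmark, a doubly logarithmic factor remains between our upper and lower bounds on the stretch. The constants have not been optimized, and the lower bounds use correlated arrivals. Distributed control and indivisible tasks of unequal workload are not covered and deserve further study.

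## Appendix A: Proof of Theorem 2

Set

$$\kappa=bd=L/4,\qquad R=2Vb,\qquad M=4R,\qquad K=12V,\qquad n_i=M^{K+1-i}.$$

**Arrivals.** Let $S_0$ be an interval of $n_0$ BSs. For $i<K$, divide $S_i$ into $M$ equal intervals, and choose $S_{i+1}$ among them uniformly and independently. Put $t_0=0$ and $t_{i+1}=t_i+\kappa n_{i+1}$.

Each BS of $S_0$ receives one *regular* task in every slot $0,\dots,t_K$. For $i=0,\dots,K$, each BS of $S_i$ also receives a burst of $\kappa$ tasks in slot $t_i$. The total number of tasks is not random. Since $M\ge16$, it is

$$n_0(t_K+1)+\kappa\sum_i n_i\le\kappa n_0^2/8+3\kappa n_0\le\kappa n_0^2. \tag{8}$$

**The clairvoyant schedule serves every task.** Assign each task to its origin, with the following exceptions. For $i<K$, let $m=n_{i+1}$, and choose one of the $M$ subintervals of $S_i$ that is adjacent to $S_{i+1}$. Number the BSs of these two intervals consecutively as $1,\dots,2m$, so that $S_{i+1}=\{1,\dots,m\}$. For $u<2m$, BS $u$ forwards its regular task to BS $u+1$ in the slots

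$$t_i+1,\ \dots,\ t_i+\kappa\min(u,\,2m-u).$$

For $n\in S_0$ and $t\le t_K$, let $B_n(t)$ be the number of tasks from slots $0,\dots,t$ assigned to BS $n$, minus $t+1$. We claim that $B_n(t_i)=\kappa$ on $S_i$. This holds for $i=0$.

During the forwarding period that follows $t_i$, each BS $u\le m$ forwards for $\kappa$ more slots than it receives. Its value of $B$ falls from $\kappa$ to $0$, and the burst in slot $t_{i+1}$ restores it to $\kappa$. Each BS $u>m$ rises from $\kappa$ to $2\kappa$ and never changes again. All other values are unchanged. This proves the claim and shows that $0\le B_n(t)\le2\kappa$ throughout.

Let each BS serve its $j$-th assigned task, in order of arrival, in slot $j-1+d$. If this task arrived in slot $t$, the bounds on $B_n$ give $t+1\le j\le t+1+2\kappa$. The task thus has time to travel one hop, and its response time is at most $2\kappa+2d+1\le L$. Since $d\le r=4d$, this schedule is a valid benchmark.

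**The online algorithm loses tasks.** By (1), it can serve a task only within $VL/(2d)=R$ hops of its origin. Let $U_i$ count the tasks that arrive at $S_i$ by slot $t_i$ and are not served before slot $t_i$, including dropped tasks. Then $U_0\ge\kappa n_0$.

In each of the slots $t_i,\dots,t_{i+1}-1$, at most $n_i+2R$ tasks originating in $S_i$ are served. In each of the slots $t_i+1,\dots,t_{i+1}$, exactly $n_i$ regular tasks arrive there. Thus, apart from the new burst, at least $U_i-2R\kappa n_{i+1}$ tasks from $S_i$ have arrived by slot $t_{i+1}$ and are unserved before it.

This set of tasks is determined independently of the choice of $S_{i+1}$. In expectation, a $1/M$ fraction of it originates in $S_{i+1}$. Adding the burst gives

$$\frac{\mathbb E[U_{i+1}]}{n_{i+1}}\ge\frac{\mathbb E[U_i]}{n_i}-\frac{2R\kappa}{M}+\kappa=\frac{\mathbb E[U_i]}{n_i}+\frac\kappa2 .$$

Since $n_K=M$, we obtain $\mathbb E[U_K]\ge(6V+1)\kappa M$.

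The tasks counted by $U_K$ can be served only in the $VL$ slots starting at $t_K$, and by at most $M+2R=3M/2$ BSs. So at most $6V\kappa M$ of them are served, and at least $\kappa M$ are lost in expectation. By (8), some sequence in the distribution has an expected lost fraction of at least $M/n_0^2\ge(8Vb)^{-24V-2}$. ∎

## Appendix B: Proof of Theorem 3

Let $d=4NV$, $\delta_{mn}=d|m-n|$ and $L=4d$. *Urgent* tasks have deadline $1$, and *flexible* tasks have deadline $L$. Choose an endpoint $z\in\{1,N\}$ uniformly.

In slot $0$, each BS receives $d$ flexible tasks, and the middle BS receives $d$ more. Each BS receives one urgent task in every slot of $[0,VL)$ outside $[d,2d)$, except that BS $z$ also receives none in $[2d,3d)$. There are $NVL$ tasks in total.

The clairvoyant schedule serves urgent tasks on arrival. In slot $0$, every BS on the path from the middle to $z$, other than $z$, sends $d$ of its own flexible tasks one hop toward $z$. Every BS serves $d$ flexible tasks in $[d,2d)$, and BS $z$ serves $d$ more in $[2d,3d)$. All tasks meet their deadlines.

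Consider an online algorithm with stretch $V$. By (1), it serves urgent tasks only at their origins, and flexible tasks fewer than $2V$ hops away. No task is therefore within reach of both endpoints. All services occur before slot $VL+V$.

Let $G$ count the tasks that arrive before slot $2d$ and are not served before that slot. Since $2Nd+d$ tasks arrive in this period, $G\ge d$. Let $X$ count those among them that are within reach of $z$. The history before slot $2d$ is independent of $z$, so $\mathbb E[X]\le\mathbb E[G]/2$.

From slot $2d$ on, each BS other than $z$ receives $VL-2d$ new tasks and serves at most $VL+V-2d$ tasks. BS $z$ serves at most its own new tasks and $X$ others. At least $G-X-NV$ tasks are therefore lost. The expectation of this number is at least $d/2-NV=d/4$. Dividing by $NVL=4NVd$ gives loss at least $1/(16NV)\ge1/(80V^2)$. ∎

## Appendix C: Proof of Theorem 4

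Let $T=2V$ and $K=12T$. Let $p_0=2K,p_1,\dots,p_\tau$ be a simple symmetric random walk, stopped on first reaching $K$ or $3K$. Then $\mathbb E[\tau]=K^2$, and the expected number of downward steps is $K^2/2$.

There are rounds $i=0,\dots,\tau$, each of $2T$ slots. Two *ordinary* tasks of value $p_i$ arrive in each of the first $T$ slots of round $i$. One *premium* task of value $4K$ arrives in each of its last $T$ slots. Serving one new task in every slot earns

$$P=\sum_{i=0}^{\tau}T(p_i+4K).$$

Whenever $p_{i+1}<p_i$, a clairvoyant schedule can gain one more unit of value. It serves an additional ordinary task of round $i$, delays that round's premium tasks by one slot, and serves one fewer ordinary task of round $i+1$. The expected value of this schedule is $\mathbb E[P]+K^2/2$. No slot earns more than $4K$, so this value is at most $8TK(K^2+1)\le16TK^3$.

The online algorithm has deadline $T$. It can serve an ordinary task only in that task's round, and a premium task only in its round or the next $T$ slots. Let $q_i\le T$ count the premium tasks of round $i$ that are not served within the round. Let $q_i'\le q_i$ count those among them that are served later, and put $q'_{-1}=0$. The tasks of round $i$ earn at most

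$$4K(T-q_i+q_i')+p_i(T+q_i-q'_{i-1}).$$

Summing over rounds and using $p_{i+1}\le4K$, the total is at most

$$P+\sum_{i<\tau}q_i(p_i-p_{i+1})+3KT .$$

Each $q_i$ is bounded and is determined before $p_{i+1}$ is revealed. Since $\mathbb E[\tau]<\infty$, the middle sum has expectation zero. The expected shortfall from the clairvoyant schedule is thus at least $K^2/2-3KT=K^2/4$. The loss is at least

$$\frac{K^2/4}{16TK^3}=\frac1{3072V^2}.\qquad∎$$
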